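# EXACT RATES FOR POINTWISE FUNCTIONAL REGRESSION WITH AN UNKNOWN DESIGN BOUNDED BELOW BY A GAUSSIAN MEASURE

Claude

*Autonomous unpublished manuscript*

*A regression function of Hölder smoothness $s>0$ on a Hilbert space is to be estimated at a point $x_0$. The design has a density, bounded from below but not necessarily from above, with respect to a Gaussian measure $\gamma$, and its small ball probabilities at $x_0$ are comparable to those of $\gamma$. We assume that the eigenvalues of $\gamma$ decay at a polynomial speed and that $x_0$ is no rougher than a typical sample from $\gamma$. If the design law is known, the minimax rate solves the usual bias–variance equation. We determine the minimax rate when it is unknown. This rate is slower by a power of $\log n$ at $\gamma$-almost every point if $s>1$, and at every point considered if $s>2$, so that design adaptation is impossible. For the design $\gamma$ itself, the slower rate is also the minimax rate conditionally on the design points. For the Wiener measure on $L^2[0,1]$, $s>1$ and almost every $x_0$, the two rates are $(\log n)^{-s/2}$ and $(\log n)^{-(s+1)/4}$.*

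*Key words:* ancillarity, degenerate design, design adaptation, functional data, minimax, small ball probability.

*Mathematics Subject Classification:* 62G05, 62G08, 62R10.

## 1. Introduction

**1.1. The model.** Let $H$ be an infinite-dimensional separable Hilbert space. The data are $n$ independent pairs
$$
Y_i=f(X_i)+\xi_i, \tag{1.1}
$$
where the $X_i\in H$ have law $\mu$, and the $\xi_i$ are $N(0,\sigma^2)$, $\sigma>0$, and independent of the design. The target is $f(x_0)$.

The main example is a Brownian covariate in $L^2[0,1]$. The ball $B(x_0,h)$ around a typical path then has a probability whose logarithm is of order $-h^{-2}$. The design is thus degenerate even at its typical points.

**1.2. Motivations.** For degenerate designs on the line, Gaïffas (2005) found that the minimax rate for smoothness $s$ is $h^s$, where $h$ solves
$$
h^s=\frac{\sigma}{\sqrt{n\,\mu(B(x_0,h))}}. \tag{1.2}
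$$
For regularly varying densities of index $\beta>-1$, his results have three further features. The rate is attained without knowledge of $\mu$. It is attained conditionally on the design. It only requires polynomial approximation of $f$ around $x_0$. These features are familiar in local smoothing; see Stone (1980), Fan (1992) and Guerre (2000). For $\Gamma$-varying designs, which vanish faster than any power, his theorem is restricted to $s\le1$.

The $\Gamma$-varying case is the usual one for functional data. Mas (2012) proved that small ball probabilities in Hilbert space are $\Gamma$-varying under general conditions, and obtained lower bounds which exclude polynomial rates. Kernel estimators are studied in Ferraty and Vieu (2006), and Chagny and Roche (2016) give adaptive minimax results for $s\le1$. For smoother functions, Berlinet *et al.* (2011) bound the risk of a local linear estimator, and Jirak *et al.* (2025) obtain polynomial upper bounds for local polynomials under supersmoothness. Integrated risks are treated by Meister (2016), Adcock *et al.* (2025) and Liu (2026). We know of no published determination of the pointwise minimax rate at every finite order $s>1$.

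We solve this problem for designs bounded below by a Gaussian measure with polynomially decaying eigenvalues, at points no rougher than its samples. Equation (1.2) still gives the rate over a Hölder ball when $\mu$ is known. But for $s>1$ each of the three features above fails at almost every point, and requiring any one of them leads to the same slower rate. For the Wiener measure the rates are $(\log n)^{-e}$, with $e$ as follows.

| | $x_0$ in the Cameron–Martin space | almost every $x_0$ |
|---|---|---|
| known design, Hölder ball | $s/2$ | $s/2$ |
| unknown design; or conditional risk; or smoothness at $x_0$ only | $\min\{s/2,(s+1)/3\}$ | $\min\{s/2,(s+1)/4\}$ |

The design is ancillary for $f$, so this is also an ancillarity paradox. Brown (1990) showed that conditioning on the design can affect admissibility. Robins and Ritov (1997) showed that knowledge of the sampling mechanism can be decisive for estimating an average. Here conditioning changes the rate at which a single value of a smooth function can be estimated.

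**1.3. Organization of the paper.** Section 2 states the rates (Theorems 1–4). Section 3 defines an estimator which does not use the design law, and Section 4 bounds its risk. Section 5 comments on the results and their limits. Section 6 contains the proofs, and the Appendix collects standard facts on Gaussian measures.

## 2. Main Results

For a class of functions $\mathcal C$ and a set $\mathcal M$ of design laws, put
$$
\mathcal R_n(\mathcal C,\mathcal M)=\Big(\inf_T\sup_{\mu\in\mathcal M}\sup_{f\in\mathcal C}\mathbb E_{f,\mu}|T-f(x_0)|^2\Big)^{1/2}.
$$
We write $\mathcal R_n(\mathcal C,\mu)$ when $\mathcal M=\{\mu\}$. The *conditional minimax risk* $\mathcal R_n(\mathcal C\mid\mathfrak X_n)$ is the same quantity for the fixed design $\mathfrak X_n=(X_1,\dots,X_n)$.

Throughout, $L=\log n$ and $n$ is large. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $s,\sigma,x_0$ and on the fixed objects $\gamma,A,S$ introduced below. They never depend on $n$, $\mu$ or $f$.

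**2.1. The design.** Let $\gamma$ be the law of $\sum_j\sqrt{\lambda_j}\,\zeta_je_j$. Here $(e_j)$ is an orthonormal basis, $\lambda_1\ge\lambda_2\ge\dots>0$, and the $\zeta_j$ are independent standard Gaussian variables. Write $x_0=\sum_j\sqrt{\lambda_j}\,z_je_j$.

**Assumption G.** There are $1<a\le a'$ and $C_0$ such that, for all $1\le i\le j$,
$$
C_0^{-1}(i/j)^{a'}\le\lambda_j/\lambda_i\le C_0(i/j)^a,\qquad z_1^2+\dots+z_j^2\le C_0\,j .
$$

**Remark.** The first condition holds if $(\lambda_j)$ is regularly varying with index less than $-1$. The second holds on the Cameron–Martin space $\{\sum z_j^2<\infty\}$. By the law of large numbers it also holds at $\gamma$-almost every $x_0$.

The function $\varphi(h)=\gamma(B(x_0,h))$ is positive and continuous on $(0,\infty)$. As in (1.2), define $h_n$ by
$$
n\,h_n^{2s}\,\varphi(h_n)=\sigma^2. \tag{2.1}
$$

**Definition 1.** Fix $A\ge5$. The class $\mathcal M$ consists of the probability measures $\mu\ll\gamma$ such that
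$$
d\mu/d\gamma\ge 1/A\qquad\text{and}\qquad\mu(B(x_0,h))\le A\varphi(h)\quad\text{for all }h>0 .
$$

All the designs in $\mathcal M$ have the same small ball function at $x_0$, up to a constant factor.

**2.2. The function classes.** Let $k$ be the largest integer strictly smaller than $s$. Denote by $\mathcal P_k$ the space of polynomials
$$
P(x)=\sum_{j=0}^kQ_j(x-x_0,\dots,x-x_0),
$$
where $Q_j$ is a bounded symmetric $j$-linear form. Put $\|P\|_*=\max_j\|Q_j\|$. Multilinear forms carry the operator norm.

**Definition 2.** The *Hölder ball* $\Sigma$ consists of the $k$ times Fréchet differentiable functions $f:H\to\mathbb R$ such that, for all $x,y$,
$$
\max_{0\le j\le k}\|D^jf(x)\|\le1,\qquad\|D^kf(x)-D^kf(y)\|\le\|x-y\|^{s-k}.
$$
The *pointwise class* $\mathcal F$ consists of the Borel functions with $|f|\le1$ for which some $P\in\mathcal P_k$ with $\|P\|_*\le1$ satisfies $|f(x)-P(x)|\le\|x-x_0\|^s$ for all $x$.

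Taylor's formula gives $\Sigma\subset\mathcal F$. Like the class of Gaïffas (2005), $\mathcal F$ asks for smoothness at $x_0$ only.

**2.3. The minimax rates.** The new rate is
$$
\rho_n=\sup\big\{|P(x_0)|:\ P\in\mathcal P_k,\ \|P\|_*\le1,\ \|P\|_{L^{\log n}(\gamma)}\le h_n^s\big\}. \tag{2.2}
$$
We have $h_n^s\le\rho_n\le1$, the first inequality coming from constant polynomials.

**Theorem 1.** *Let $s>0$ and let Assumption G hold.*

(i) *(Unknown design.) $\mathcal R_n(\Sigma,\mathcal M)\asymp\rho_n$.*

*Moreover, if $1/A\le d\mu/d\gamma\le A$, for instance if $\mu=\gamma$, then:*

(ii) *(Conditional risk.) $c\rho_n\le\mathcal R_n(\Sigma\mid\mathfrak X_n)\le C\rho_n$ with probability tending to one;*

(iii) *(Smoothness at $x_0$ only.) $\mathcal R_n(\mathcal F,\mu)\asymp\rho_n$.*

*One estimator, depending neither on $\mu$ nor on $\gamma$, attains the three upper bounds.*

The next theorem is easier and serves as the benchmark.

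**Theorem 2.** *Let $s>0$ and let Assumption G hold. Uniformly in $\mu\in\mathcal M$,*
$$
\mathcal R_n(\Sigma,\mu)\asymp h_n^s\asymp\big(L\lambda_{\lceil L\rceil}\big)^{s/2}.
$$

The ratio $\rho_n/h_n^s$ is therefore the exact order of the price of design adaptation over $\mathcal M$.

**2.4. Evaluation of the rate.**

**Theorem 3.** *Let Assumption G hold.*

(i) *If $s\le1$, then $\rho_n=h_n^s$.*

(ii) *If $1<s\le2$, then*
$$
\rho_n\asymp h_n^s+\Big(\sum_j\frac{\lambda_jz_j^2}{1+\lambda_jL\,h_n^{-2s}}\Big)^{1/2}.
$$
*In particular, $\rho_n\asymp h_n^s$ on the Cameron–Martin space.*

(iii) *If $s>2$, then $\rho_n\gtrsim L^ch_n^s$ for some $c>0$. If $s>1$, the same holds for $\gamma$-almost every $x_0$.*

**Theorem 4.** *Suppose that $\lambda_j\asymp j^{-a}$ with $a>1$, and that $1+\sum_{j\le J}z_j^2\asymp J^\beta$ with $0\le\beta\le1$. Put*
$$
\theta=1-\max\Big\{\frac\beta a,\ \frac1{2a-1}\Big\}.
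$$
*Then for every $s>0$,*
$$
\rho_n\asymp(\log n)^{-s(a-1)/2}+(\log n)^{-\theta\,(s(a-1)+1)/2}. \tag{2.3}
$$

**Example.** Cameron–Martin points have $\beta=0$, and almost every point has $\beta=1$. The Wiener measure has $a=2$, so that $\theta=2/3$ and $\theta=1/2$ respectively. This gives the table of Section 1.2. For $s=2$ and a typical Brownian path, (1.2) predicts the rate $(\log n)^{-1}$. No estimator improves on $(\log n)^{-3/4}$, either conditionally on the design or uniformly over $\mathcal M$.

**Example.** Fractional Brownian motion with Hurst index $\alpha$ has $a=2\alpha+1$. For $s>1$ and almost every $x_0$,
$$
h_n\asymp(\log n)^{-\alpha},\qquad\rho_n\asymp h_n^{\,1+(s-1)\,2\alpha/(2\alpha+1)} .
$$
Only the fraction $2\alpha/(2\alpha+1)$ of the smoothness beyond Lipschitz can be used.

## 3. The Estimator

**3.1. Choice of the weights.** For $w\in\mathbb R^n$, with Euclidean norm $|w|$, let
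$$
B_s(w)=\sum_{i=1}^n|w_i|\,\|X_i-x_0\|^s+\sup_{P\in\mathcal P_k,\ \|P\|_*\le1}\Big|P(x_0)-\sum_{i=1}^nw_iP(X_i)\Big| .
$$
This bounds the conditional bias of $\sum w_iY_i$ over $\mathcal F$. Put
$$
R_s^2=\min_w\big\{B_s(w)^2+\sigma^2L^2|w|^2\big\}. \tag{3.1}
$$
The criterion is strongly convex in $w$ and continuous in $(w,\mathfrak X_n)$. Its minimizer $\widehat w_s$ is therefore unique and continuous in the design. Let $\widehat f_s$ be $\sum_i\widehat w_{s,i}Y_i$, truncated to $[-1,1]$.

This way of choosing weights is due to Sacks and Ylvisaker (1978); see also Donoho (1994) and Armstrong and Kolesár (2018). The factor $L^2$ is only needed in the next paragraph.

**3.2. Choice of the smoothness.** Suppose that only a bound $s\le S$ is known. For $t$ in the grid $(0,S]\cap\lceil L\rceil^{-1}\mathbb N$, let $\mathcal I_t$ be the closed interval with centre $\sum_i\widehat w_{t,i}Y_i$ and half-length $(S+3)R_t$. Let $\widehat t$ be the largest grid point such that $\bigcap_{t\le\widehat t}\mathcal I_t\neq\emptyset$. Define $\widehat f$ as the midpoint of this intersection, truncated to $[-1,1]$. This is the rule of Goldenshluger and Nemirovski (1997), applied to the smoothness.

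## 4. Upper Bounds

**4.1. Conditional on the design.**

**Proposition 1.** *For any design points,*
$$
\sup_{f\in\mathcal F}\mathbb E_f\big\{|\widehat f_s-f(x_0)|^2\mid\mathfrak X_n\big\}\le R_s^2 .
$$

**4.2. When the design is bounded below by a Gaussian measure.**

**Proposition 2.** *Let Assumption G hold and let $\mu\ge\gamma/A$. With probability at least $1-e^{-\sqrt n}$, we have $R_t\le C\rho_n$ for all $t\in[s-1/L,s]$.*

**Proposition 3.** *Under the same assumptions, for each fixed $s\in(0,S]$,*
$$
\sup_{f\in\mathcal F}\mathbb E_{f,\mu}|\widehat f-f(x_0)|^2\lesssim\rho_n^2 .
$$

Once the design is unknown, there is thus no further loss in rate for not knowing $s$.

## 5. Discussion

**5.1. Where the new rate comes from.** Take the Wiener measure, $s>1$, and a typical path $x_0$. The component of $x_0$ on the frequencies $J<j\le2J$ has norm about $J^{-1/2}$. In the direction of this component, all $n$ design curves have coordinates of order at most $\sqrt L/J$. The point $x_0$ lies far outside the data in this direction.

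For $J\asymp L^{(s+1)/2}$ these coordinates are $O(h_n^s)$. The design points are at mutual distances $\gtrsim h_n$, so bumps of bounded Hölder norm can cancel this linear function at each of them. Its value at $x_0$, of order $L^{-(s+1)/4}$, is unchanged.

**5.2. On Theorems 1 and 2.** The function just described depends on the design points. It does not obstruct an estimator which averages over a known design law. When the law is unknown, half of its mass can be placed near a large hidden sample from $\gamma$, and the bumps can be attached to this sample. All the observations follow (1.1), yet the additional ones act like a contamination. The last step of our argument exchanges the two halves, as in lower bounds for Huber's model (see Chen *et al.* (2018)).

**5.3. Confidence intervals.** Let $\mu=\gamma$. The proof of Theorem 1(ii) gives, with probability tending to one, functions $\pm f\in\Sigma$ which vanish on the design and satisfy $f(x_0)\gtrsim\rho_n$. An interval with conditional coverage $3/4$ over $\Sigma$ must then have length $\gtrsim\rho_n$ with conditional probability at least $1/2$ when the regression function is zero. By Theorem 2 and Chebyshev's inequality, unconditional coverage is possible with length $O(h_n^s)$.

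**5.4. Limits of the results.** Assumption G excludes exponentially decaying eigenvalues and points rougher than the sample paths. The least favourable designs in Theorem 1(i) depend on $n$, and their densities are not uniformly bounded above. For an unknown density between two fixed constants, our results only place the unconditional rate between $h_n^s$ and $\rho_n$. Finally, for $s>3$ the criterion (3.1) involves norms of tensors of order three or more, and we make no claim about its computational cost.

## 6. Proofs

Let $\Pi_I$ be the orthogonal projection on the coordinates in $I$, and $\Pi_m=\Pi_{\{1,\dots,m\}}$. Put $\Lambda_m=(m\lambda_m)^{1/2}$. Assumption G and summation over dyadic blocks give
$$
\sum_{j>m}\lambda_j(1+z_j^2)\lesssim\Lambda_m^2,\qquad m^{(1-a')/2}\lesssim\Lambda_m\lesssim m^{(1-a)/2}. \tag{6.1}
$$
Also $\Lambda_m\asymp\Lambda_{m'}$ when $m\asymp m'$.

For an integer $q\ge2$ and $0\le u\le1$, let $\nu_u$ be the law of
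$$
Z_u=\Pi_qx_0+u\sqrt{\lambda_q}\sum_{j\le q}\zeta_je_j+\sum_{j>q}\sqrt{\lambda_j}\,\zeta_je_j. \tag{6.2}
$$
Outside Lemma 1 we take $q=\lfloor L/(8C_1)\rfloor$, where $C_1\ge1$ is the constant of that lemma. Then $e^{C_1q}\le n^{1/8}$. Lemmas 1–3 are proved in Section 6.3.

**6.1. Proof of the main results.**

*Proof of Theorem 1.* The error of $\widehat f_s$ is at most $2$. By Lemma 2, $\rho_n\ge h_n^s\ge L^{-C}$. Propositions 1 and 2 therefore give the three upper bounds. The lower bounds are Propositions 4 and 5. ∎

*Proof of Theorem 2.* The order of $h_n$ is given by Lemma 2.

For the lower bound, fix a smooth function $\chi_0$ with values in $[0,1]$, equal to $1$ on $[0,1/4]$ and to $0$ on $[1,\infty)$. Put
$$
\chi(x)=\chi_0(\|x\|^2). \tag{6.3}
$$
The derivatives of $\chi$ of every order are bounded. Hence $f=ch_n^s\chi((\cdot-x_0)/h_n)$ belongs to $\Sigma$ for small $c$. By (2.1), the Kullback–Leibler divergence between the laws of the data under $f$ and under $0$ is at most $c^2A/2$. The two-point bound (Tsybakov (2009), Theorem 2.2) gives $\mathcal R_n(\Sigma,\mu)\gtrsim h_n^s$.

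For the upper bound we use Richardson extrapolation. Take $d=\lceil L^C\rceil\ge q$, with $C$ so large that $\Lambda_d^{\min(s,1)}\le h_n^s$. Put
$$
V=\Pi_d(Z_1-x_0),\qquad V'=Z_1-x_0-V.
$$
Let $\nu'_u$ be the law of $x_0+uV+V'$, and $p(u)=\int f\,d\nu_u'$ for $f\in\Sigma$.

By (6.1), $|p(0)-f(x_0)|\lesssim h_n^s$. The derivative $p^{(k)}$ is $(s-k)$-Hölder on $[0,1]$, with constant $\mathbb E\|V\|^s\lesssim h_n^s$ by Lemma 1(i) and (A.2).

Let $u_i=1-i/((k+1)\sqrt d)$ for $0\le i\le k$. Let $\alpha_i$ be the Lagrange coefficients for extrapolation from these nodes to $0$, so that $|\alpha_i|\lesssim d^{k/2}$. Since $u_0=1$, Newton's formula gives
$$
\Big|p(0)-\sum_i\alpha_ip(u_i)\Big|\le\big|p[u_0,\dots,u_k,0]\big|=\big|p[u_0,\dots,u_k]-p[u_1,\dots,u_k,0]\big|\lesssim h_n^s.
$$
The last step holds because each divided difference of order $k$ is a value of $p^{(k)}/k!$.

The product measures $\nu'_u$ and $\nu_u$ differ only in the coordinates $q<j\le d$. There $\nu'_u$ has mean $(1-u)\sqrt{\lambda_j}z_j$ and variance $u^2\lambda_j$. By (A.3) and Lemma 1(i),
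$$
\|d\nu'_{u_i}/d\gamma\|_{L^2(\gamma)}^2\le n^{1/8}(1-4/d)^{-d/2}e^{C_0}\lesssim n^{1/8}.
$$
Put $\omega=\sum_i\alpha_i\,d\nu'_{u_i}/d\mu$ and $T=n^{-1}\sum_j\omega(X_j)Y_j$. Then $\mathbb ET=\sum\alpha_ip(u_i)$. Since $\mu\ge\gamma/A$,
$$
\operatorname{Var}T\le\frac{1+\sigma^2}n\int\omega^2d\mu\lesssim d^kn^{-7/8}=o(h_n^{2s}).\qquad∎
$$

Theorems 3 and 4 are proved in Section 6.5.

**6.2. Proof of the upper bounds.**

*Proof of Proposition 1.* Before truncation, the conditional bias is at most $B_s(\widehat w_s)$ and the conditional variance is $\sigma^2|\widehat w_s|^2$. Truncation does not increase the error. ∎

*Proof of Proposition 2.* We combine a lower bound on probabilities (Lemma 3) with uniform convergence, as in the small-ball method of Mendelson (2015).

*Step 1: the event.* Let $d=\lceil n^{1/(4k+4)}\rceil$, $\varepsilon=d^{(1-a)/4}$, and
$$
U=\{x\in B(x_0,C_1\Lambda_q):\ \|x-\Pi_dx\|\le\varepsilon\}.
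$$
By (6.1), $\int\|x-\Pi_dx\|^2d\gamma\lesssim\varepsilon^4$. Markov's inequality with a high moment and (A.2) give
$$
\gamma\{\|x-\Pi_dx\|>\varepsilon\}=o(n^{-1/8}). \tag{6.4}
$$
Consider the sets $\{x\in U:|P(\Pi_dx)|\ge v\}$, for $P\in\mathcal P_k$ and $v\in\mathbb R$. The functions $P\circ\Pi_d$ form a space of dimension $D\le(d+1)^k=O(n^{1/4})$. Hence the $n$-th shatter coefficient of these sets is at most $(n+1)^{2D}$.

Let $\Omega_n$ be the event that the empirical and true probabilities of all these sets differ by at most $n^{-1/8}/16$. The Vapnik–Chervonenkis inequality (Devroye *et al.* (1996), Theorems 12.5 and 13.9) gives
$$
\mathbb P(\Omega_n^c)\le8(n+1)^{2D}\exp(-2^{-13}n^{3/4})\le e^{-\sqrt n}.
$$

*Step 2: an inequality on $\Omega_n$.* Let $t\in[s-1/L,s]$. For large $n$ the degree attached to $t$ is $k$, and $h_n^t\asymp h_n^s$. Take $P$ with $\|P\|_*\le1$, and $y\in\mathbb R^n$ with
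$$
|y_i-P(X_i)|\le\|X_i-x_0\|^t,\qquad 1\le i\le n. \tag{6.5}
$$
Let $M$ be the number attached to $P$ by Lemma 3.

The polynomial $P$ is $k^2$-Lipschitz on $B(x_0,1)$. Thus $|P(x)-P(\Pi_dx)|\le k^2\varepsilon\le h_n^s$ on $U$. By Lemma 3 and (6.4), the set
$$
\{x\in U:\ |P(\Pi_dx)|\ge M-h_n^s\}
$$
has $\gamma$-measure at least $An^{-1/8}/2$, and hence $\mu$-measure at least $n^{-1/8}/2$. On $\Omega_n$ it contains at least $n^{7/8}/4$ design points. At each of them $|y_i|\ge M-Ch_n^s$. Therefore
$$
M\le Ch_n^s+2n^{-7/16}|y|.
$$
Lemma 3, together with $\rho_n\le1$ and $h_n\ge L^{-C}$, now gives
$$
|P(x_0)|\le C\rho_n+n^{-1/4}|y|. \tag{6.6}
$$

*Step 3: duality.* The vectors $(P(x_0),y)$ with $\|P\|_*\le1$ and (6.5) form a bounded, convex, symmetric subset of $\mathbb R^{n+1}$. The supremum of $P(x_0)-\langle w,y\rangle$ over this set is $B_t(w)$. By the minimax theorem and (6.6),
$$
\min_{|w|\le n^{-1/4}}B_t(w)=\sup_{P,y}\big\{P(x_0)-n^{-1/4}|y|\big\}\le C\rho_n .
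$$
Thus $R_t^2\le C^2\rho_n^2+\sigma^2L^2n^{-1/2}\lesssim\rho_n^2$. ∎

*Proof of Proposition 3.* Let $f\in\mathcal F$ have polynomial $P$. For $t\le s$, let $P_t$ be the part of $P$ of degree less than $t$. Treating the cases $\|x-x_0\|\le1$ and $\|x-x_0\|>1$ separately, we get
$$
|f(x)-P_t(x)|\le(S+2)\|x-x_0\|^t .
$$
The centre of $\mathcal I_t$ thus has conditional bias at most $(S+2)R_t$. Its conditional standard deviation is at most $R_t/L$.

Outside an event of probability $O(Le^{-L^2/2})$, all the intervals $\mathcal I_t$ with $t\le s$ therefore contain $f(x_0)$. If $t'$ is the largest grid point not exceeding $s$, then $\widehat t\ge t'$ and $|\widehat f-f(x_0)|\le2(S+3)R_{t'}$. We conclude by Proposition 2, bounding the error by $2$ on the exceptional events. ∎

**6.3. Lemmas for the proof of the upper bounds.**

**Lemma 1.** *There is $C_1\ge1$ such that for all $q\ge2$, $u\in[1/2,1]$ and $P\in\mathcal P_k$:*

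(i) $\|d\nu_u/d\gamma\|^2_{L^2(\gamma)}\le e^{C_1q}$ *and* $\mathbb E\|Z_u-x_0\|^2\le C_1\Lambda_q^2$;

(ii) $\gamma\big\{x\in B(x_0,C_1\Lambda_q):\ |P(x)|\ge\tfrac12\|P\|_{L^q(\nu_u)}\big\}\ge Ae^{-C_1q}$.

*Proof.* No constant in this proof depends on $q$. By (A.3),
$$
\log\|d\nu_u/d\gamma\|^2_{L^2(\gamma)}\le\sum_{j\le q}\Big(\frac12\log\frac{4\lambda_j}{\lambda_q}+z_j^2\Big)\le Cq,
$$
where we used Assumption G and $\sum_{j\le q}\log(q/j)\le q$. The moment bound follows from (6.1).

The Paley–Zygmund inequality for $|P|^q$ and (A.1) give, for $P\ne0$,
$$
\nu_u\big\{|P|\ge\tfrac12\|P\|_{L^q(\nu_u)}\big\}\ge\frac14\Big(\frac{\|P\|_{L^q(\nu_u)}}{\|P\|_{L^{2q}(\nu_u)}}\Big)^{2q}\ge e^{-C'q}.
$$
The covariance operator of $Z_u$ has norm at most $\lambda_q$. By (A.2), for $C''$ large,
$$
\nu_u\{\|x-x_0\|>C''\Lambda_q\}\le\tfrac12e^{-C'q}.
$$
So the set $E$ in (ii), taken with radius $C''\Lambda_q$, has $\nu_u(E)\ge\frac12e^{-C'q}$. The Cauchy–Schwarz inequality gives $\gamma(E)\ge\nu_u(E)^2e^{-Cq}$. It remains to take $C_1$ large enough. ∎

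**Lemma 2.** *We have $h_n\asymp\Lambda_{\lceil L\rceil}$. In particular, $L^{-C}\le h_n\le L^{-c}$. Moreover, there is $\delta_n\asymp h_n$ such that*
$$
\sup_{y\in H}\gamma(B(y,3\delta_n))\le n^{-8}.
$$

*Proof.* By Anderson's inequality and (A.4), for all $y$ and $m$,
$$
\gamma(B(y,e^{-3/2}\Lambda_m))\le\mathbb P\Big\{\lambda_m\sum_{j\le m}\zeta_j^2\le e^{-3}m\lambda_m\Big\}\le e^{-m}.
$$
Hence $nh^{2s}\varphi(h)\to0$ for $h=e^{-3/2}\Lambda_{\lceil L\rceil}$. Lemma 1(ii) with $P=1$ shows that $nh^{2s}\varphi(h)\to\infty$ for $h=C_1\Lambda_q$. So $h_n$ lies between these two radii, which have the same order. Finally, take $3\delta_n=e^{-3/2}\Lambda_{\lceil8L\rceil}$. ∎

The next lemma links the global norm in (2.2) to the values of $P$ near $x_0$. For linear forms, the relation between the $L^{\log n}$ norm and the extremes of a sample is known from the theory of random polytopes; see Dafnis *et al.* (2009).

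**Lemma 3.** *For each $P\in\mathcal P_k$ with $\|P\|_*\le1$ there is $M\ge0$ such that*
$$
|P(x_0)|\le C\rho_n(1+Mh_n^{-s}),\qquad\gamma\{x\in B(x_0,C_1\Lambda_q):|P(x)|\ge M\}\ge An^{-1/8}.
$$

*Proof.* Fix distinct numbers $u_0,\dots,u_k\in[1/2,1]$, independent of $n$. Put $M=\frac12\max_i\|P\|_{L^q(\nu_{u_i})}$. The second claim is Lemma 1(ii).

For the first, freeze the first $q$ coordinates:
$$
\widetilde P(x)=P\big(x_0+(\mathrm{Id}-\Pi_q)(x-x_0)\big).
$$
Then $\widetilde P(x_0)=P(x_0)$ and $\|\widetilde P\|_*\le1$. The law of $\widetilde P$ under $\gamma$ is that of $P(Z_0)$.

The map $u\mapsto P(Z_u)$ is a polynomial of degree at most $k$. Hence $P(Z_0)$ is a linear combination of the $P(Z_{u_i})$ with fixed coefficients, and $\|\widetilde P\|_{L^q(\gamma)}\lesssim M$. Since $q\asymp L$, (A.1) gives $\|\widetilde P\|_{L^{\log n}(\gamma)}\le CM$. The polynomial $\widetilde P/(1+CMh_n^{-s})$ is therefore admissible in (2.2). ∎

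**6.4. Proof of the lower bounds.** Choose $P$ admissible in (2.2) with $P(x_0)\ge\rho_n/2$. With $\chi$ from (6.3), put
$$
F(x)=\chi(x-x_0)P(x).
$$
Then $|F|\le|P|$ and $F(x_0)\ge\rho_n/2$. The derivatives of $F$ up to order $k+1$ are bounded uniformly in $n$.

For points $W=(W_1,\dots,W_N)$ define
$$
G_W(x)=\sum_{m=1}^NF(W_m)\,\chi\big((x-W_m)/\delta_n\big).
$$
Call $W$ *good* if the points $x_0,W_1,\dots,W_N$ are at mutual distances greater than $3\delta_n$, and $\max_m|F(W_m)|\le e^4h_n^s$.

**Lemma 4.** *If $N\le n^3$ and the $W_m$ are independent with a law bounded above by $A\gamma$, then $W$ is good with probability $1-O(1/n)$. There is $c_0>0$ such that, for good $W$, the functions $c_0G_W$ and $c_0(F-G_W)$ belong to $\Sigma$. For good $W$ we also have $G_W(x_0)=0$, and $G_W=F(W_m)$ on $B(W_m,\delta_n/2)$.*

*Proof.* By Lemma 2, the separation fails with probability at most $A(N^2+N)n^{-8}$. By Markov's inequality, $\gamma\{|P|>e^4h_n^s\}\le e^{-4L}=n^{-4}$. This proves the first claim.

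For good $W$, the terms of $G_W$ have disjoint supports, which do not contain $x_0$. The $j$-th derivative of each term is $O(h_n^s\delta_n^{-j})$. The Hölder constant of its $k$-th derivative is $O(h_n^s\delta_n^{-s})=O(1)$. At most two terms contribute to $D^kG_W(x)-D^kG_W(y)$. The remaining claims follow. ∎

**Proposition 4.** *The lower bounds in Theorem 1(ii) and (iii) hold.*

*Proof.* Take $W=\mathfrak X_n$, which is good with probability tending to one. In that case $\pm c_0(F-G_W)\in\Sigma$ vanish on the design, and their values at $x_0$ are $\pm c_0F(x_0)$. They give the same conditional law to the data. Thus $\mathcal R_n(\Sigma\mid\mathfrak X_n)\ge c_0\rho_n/2$.

For (iii), take a constant $C_2\ge e^4(h_n/\delta_n)^s$ and put
$$
f(x)=cF(x)\,\mathbf 1\{|F(x)|>C_2\|x-x_0\|^s\}.
$$
Since $F=P$ on $B(x_0,1/2)$ and $k<s$, we have $|F(x)-P(x)|\lesssim\|x-x_0\|^s$ on $H$. So $f\in\mathcal F$ for small $c$, with polynomial $cP$. This function is not random. It vanishes on every good design, and $f(x_0)\ge c\rho_n/2$. The laws of the data under $f$ and $-f$ are at total variation distance $O(1/n)$, which proves the bound. ∎

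**Proposition 5.** *We have $\mathcal R_n(\Sigma,\mathcal M)\gtrsim\rho_n$.*

*Proof. Step 1: a random design law.* The function $\varphi$ is uniformly continuous and $\varphi(\delta_n)>0$. So we can choose $0<\varepsilon\le\min(\delta_n/2,1/n)$ such that
$$
\varphi(h+\varepsilon)\le\tfrac98\varphi(h)\qquad\text{for all }h\ge\delta_n.
$$
Partition $H$ into countably many Borel cells of diameter at most $\varepsilon$. For $\gamma$-almost every $w$, let $\kappa_w$ be $\gamma$ conditioned on the cell of $w$. Then $\int\kappa_w\,\gamma(dw)=\gamma$.

Let $N=n^3$, draw $W_1,\dots,W_N$ independently from $\gamma$, and put
$$
\mu_W=\frac12\gamma+\frac1{2N}\sum_{m=1}^N\kappa_{W_m}.
$$
This measure has a density at least $1/2$ with respect to $\gamma$.

The variables $\varphi(\|W_m-x_0\|)$ are uniform on $[0,1]$. By Daniels (1945), their empirical distribution function stays below the line $v\mapsto8v$ with probability $7/8$. Let $E$ be the event that this happens and that $W$ is good. Then $\mathbb P(E^c)\le1/8+o(1)$.

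On $E$, the measure $N^{-1}\sum\kappa_{W_m}$ gives no mass to $B(x_0,h)$ for $h\le\delta_n$. For $h>\delta_n$ it gives mass at most $8\varphi(h+\varepsilon)\le9\varphi(h)$. Hence $\mu_W(B(x_0,h))\le5\varphi(h)$ for all $h$, and $\mu_W\in\mathcal M$.

*Step 2: two mixtures.* Put
$$
f_0=c_0G_W,\qquad f_1=c_0(F-G_W).
$$
On $E$ both belong to $\Sigma$, with $f_0(x_0)=0$ and $f_1(x_0)=\Delta$, where $\Delta=c_0F(x_0)$ is not random. Let $\mathbb Q_j$ be the law of the data under $(f_j,\mu_W)$, averaged over all $W$. We claim that $\mathbb Q_0$ and $\mathbb Q_1$ are at total variation distance $o(1)$.

Generate the design as follows. Independently of $W$, draw fair bits $b_i$ and uniform indices $m_i\in\{1,\dots,N\}$. Draw $X_i$ from $\gamma$ if $b_i=0$, and from $\kappa_{W_{m_i}}$ if $b_i=1$.

The $m_i$ are distinct with probability at least $1-1/n$. Given the bits and distinct indices, and after averaging over $W$, the $X_i$ are independent with law $\gamma$. So the law of $(b_i,X_i)_{i\le n}$ is within $1/n$ of $(\mathrm{Bernoulli}(1/2)\otimes\gamma)^{\otimes n}$ in total variation.

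By Lemmas 2 and 4, with probability $1-o(1)$, $W$ is good and every $X_i$ with $b_i=0$ lies outside all the balls $B(W_m,\delta_n)$. Then $G_W(X_i)=0$ if $b_i=0$. If $b_i=1$, then $G_W(X_i)=F(W_{m_i})=F(X_i)+O(1/n)$. Consequently, for all $i$,
$$
f_0(X_i)=c_0\,b_iF(X_i)+O(1/n),\qquad f_1(X_i)=c_0(1-b_i)F(X_i)+O(1/n).
$$
Shifting $n$ Gaussian observations by $O(1/n)$ each changes their law by $O(n^{-1/2})$ in total variation. Also $b_i$ and $1-b_i$ have the same law. Hence both $\mathbb Q_0$ and $\mathbb Q_1$ are within $o(1)$ of the law of $n$ independent copies of
$$
\big(X,\ c_0\,bF(X)+\xi\big),
$$
where $X\sim\gamma$, the fair bit $b$ and the noise $\xi$ are independent. This proves the claim.

*Step 3: conclusion.* For any estimator $T$,
$$
\mathbb Q_0\{|T|\ge\Delta/2\}+\mathbb Q_1\{|T-\Delta|\ge\Delta/2\}\ge1-o(1).
$$
Restricting $W$ to $E$ lowers the left side by at most $2\mathbb P(E^c)$. Therefore
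$$
2\sup_{\mu\in\mathcal M}\sup_{f\in\Sigma}\mathbb E_{f,\mu}|T-f(x_0)|^2\ge\frac{\Delta^2}4\Big(\frac34-o(1)\Big),
$$
and $\Delta\ge c_0\rho_n/2$. ∎

**6.5. Computation of $\rho_n$.** We begin with two test polynomials.

Let $I\subset(J,\infty)$ be a set of indices, and let $v$ be the unit vector in the direction of $\Pi_Ix_0$ (assumed nonzero). The $L^{\log n}(\gamma)$ norm of $x\mapsto\langle v,x\rangle$ is $O(\sqrt{L\lambda_J})$, and its $\|\cdot\|_*$ norm is bounded. Rescaling it gives
$$
\rho_n\gtrsim\|\Pi_Ix_0\|\,\min\Big\{1,\frac{h_n^s}{\sqrt{L\lambda_J}}\Big\}\qquad(s>1). \tag{6.7}
$$
Now let $I=(J,2J]$ with $J\ge L$, and $\tau=\sum_{j\in I}\lambda_j\asymp J\lambda_J$. By (A.4), the $L^{\log n}(\gamma)$ norm of $x\mapsto\|\Pi_Ix\|^2-\tau$ is $O(\lambda_J\sqrt{LJ})$. In the same way,
$$
\rho_n\gtrsim\big|\|\Pi_Ix_0\|^2-\tau\big|\,\min\Big\{1,\frac{h_n^s}{\lambda_J\sqrt{LJ}}\Big\}\qquad(s>2). \tag{6.8}
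$$

*Proof of Theorem 3.* In (i) the polynomials are constant.

In (ii) they have the form $P=t+\langle v,\cdot\rangle$, and
$$
\|P\|_{L^{\log n}(\gamma)}\asymp|t|+\Big(L\sum_j\lambda_jv_j^2\Big)^{1/2}.
$$
Up to constant factors, the constraints in (2.2) become $|t|\le h_n^s$ and $\sum_j(1+\lambda_jLh_n^{-2s})v_j^2\le1$. These already imply $|P(x_0)|=O(1)$. Maximizing $t+\langle v,x_0\rangle$ gives the formula. The sum in it is at most $h_n^{2s}L^{-1}\sum z_j^2$, which proves the last assertion of (ii).

For (iii), take $J=\lceil L^{1+\varepsilon}\rceil$ and $I=(J,2J]$. If $\|\Pi_Ix_0\|^2\gtrsim\tau$ and $s>1$, then (6.7) gives
$$
\rho_n\gtrsim\min\{\Lambda_J,\ h_n^sL^{\varepsilon/2}\}.
$$
By the law of large numbers, this case occurs for all large $n$ at almost every $x_0$. If $\|\Pi_Ix_0\|^2\le\tau/2$ and $s>2$, then (6.8) gives
$$
\rho_n\gtrsim\min\{\Lambda_J^2,\ h_n^sL^{\varepsilon/2}\}.
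$$
We have $\Lambda_J\gtrsim h_nL^{-\varepsilon(a'-1)/2}$ and $h_n\le L^{-c}$. For small $\varepsilon$, the second term is thus the smaller one in each case. ∎

*Proof of Theorem 4.* Assumption G holds and $h_n\asymp L^{(1-a)/2}$. Put $\eta=h_n^s/\sqrt L$. We must show that $\rho_n\asymp h_n^s+\eta^\theta$.

*Lower bound.* It is enough to show that $\rho_n$ dominates both $\eta^{1-\beta/a}$ and $\eta^{1-1/(2a-1)}$.

The first quantity is $O(h_n^s)$ if $s\le1$ or $\beta=0$. Otherwise take $I=(J,CJ]$, with $C$ so large that $\sum_Iz_j^2\asymp J^\beta$, and choose $J^{-a/2}\asymp\eta$. Then (6.7) gives
$$
\rho_n\gtrsim J^{(\beta-a)/2}\asymp\eta^{1-\beta/a}.
$$
The second quantity is $O(h_n^s)$ if $s\le2$, and is smaller than the first if $\beta=1$. Otherwise take $I=(J,2J]$ with $J^{1/2-a}\asymp\eta$. Then $J\ge L$ and $\|\Pi_Ix_0\|^2=o(\tau)$. So (6.8) gives
$$
\rho_n\gtrsim J^{1-a}\asymp\eta^{1-1/(2a-1)}.
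$$

*Upper bound.* Let $P$ be admissible in (2.2). We deform $\gamma$ into a measure concentrated near $x_0$, changing means and variances block by block.

Let $l^*=\lceil C\log L\rceil$, and for $0\le l\le l^*$ put
$$
J_l=2^l\lceil L\rceil,\qquad J_l'=2^l\lceil L^{1/\beta}\rceil,\qquad I_l=(J_{l-1},J_l],\qquad I'_l=(J'_{l-1},J'_l],
$$
with $J_{-1}=J'_{-1}=0$. If $\beta=0$, use instead a single primed block $I_0'$ containing all the indices. For $X\sim\gamma$ and $\mathbf t=(t_l,t'_l)$ with coordinates in $[0,1]$, define
$$
X_{\mathbf t}=\sum_lt'_l\,\Pi_{I'_l}x_0+\sum_l\sqrt{1-t_l}\;\Pi_{I_l}X+(\mathrm{Id}-\Pi_{J_{l^*}})X,\qquad\Phi(\mathbf t)=\mathbb EP(X_{\mathbf t}).
$$
For $C$ large, (6.1) gives $\mathbb E\|X_{(1,\dots,1)}-x_0\|^2\le h_n^{2s}$. By (A.2),
$$
|\Phi(1,\dots,1)-P(x_0)|\lesssim h_n^s. \tag{6.9}
$$

Differentiating $\Phi$ in $t'_l$ replaces $P$ by its derivative in the direction $\Pi_{I'_l}x_0$. By the heat equation, differentiating in $t_l$ replaces $P$ by $-\frac12\sum_{j\in I_l}\lambda_j\partial_j^2P$. Hence $\Phi$ is a polynomial of degree at most $k$, and $\Phi(1,\dots,1)$ is the sum of its coefficients.

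To each variable $p$ of $\Phi$ we attach two numbers:
$$
(N_p,v_p)=\big(J_l,\ J_l^{1-a}\big)\ \text{ for }t_l,\qquad(N_p,v_p)=\big((J'_l)^\beta,\ (J'_l)^{(\beta-a)/2}\big)\ \text{ for }t'_l .
$$
If $\beta=0$, take $(N_p,v_p)=(L,1)$ for $t_0'$. In all cases $N_p\ge L$, and $N_p\asymp L$ when $l=0$. The definition of $\theta$ gives
$$
N_p^{\theta/2}v_p^{1-\theta}\le1\qquad\text{for the variables with }l\ge1. \tag{6.10}
$$

Consider a monomial of $\Phi$, with coefficient $\mathfrak c$. Let $p_1,\dots,p_m$ be its variables with $l\ge1$, listed with multiplicity. We bound $\mathfrak c$ in two ways.

First, $\mathbb E\|D^jP(X)\|\lesssim1$ for all $j\le k$. The differentiation rules at $\mathbf t=0$ therefore give
$$
|\mathfrak c|\lesssim v_{p_1}\cdots v_{p_m}. \tag{6.11}
$$

Second, set to zero the variables absent from the monomial. Let each of the others, at most $k$ in number, range over $[0,\frac12\sqrt{L/N_p}]$. By (A.3), the density $g$ of $X_{\mathbf t}$ with respect to $\gamma$ then satisfies $\log\|g\|_{L^2(\gamma)}\lesssim L$. Hölder's inequality, and interpolation between $L^1$ and $L^2$, give
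$$
|\Phi(\mathbf t)|\le\|P\|_{L^{\log n}(\gamma)}\,\|g\|_{L^2(\gamma)}^{2/L}\lesssim h_n^s
$$
on this box. Rescale the box to the unit cube. All norms on polynomials of degree at most $k$ in at most $k$ variables are equivalent, so
$$
|\mathfrak c|\lesssim h_n^sL^{-m/2}(N_{p_1}\cdots N_{p_m})^{1/2}. \tag{6.12}
$$

For $m\ge1$, take the geometric mean of (6.12) and (6.11) with weights $\theta$ and $1-\theta$. By (6.10), the smaller of the two bounds is
$$
O\big(\eta^\theta L^{-\theta(m-1)/2}\big). \tag{6.13}
$$

It remains to sum over the monomials.

- There are boundedly many with $m=0$. By (6.12) they contribute $O(h_n^s)$.
- For $m=1$, within each of the two families of variables, the bound (6.12) increases geometrically in $l$ and the bound (6.11) decreases geometrically. The sum of the minima is at most a constant times the largest of them, which is $O(\eta^\theta)$ by (6.13).
- There are $O((\log L)^k)$ monomials with $m\ge2$. Since $\theta>0$, (6.13) shows that they contribute $o(\eta^\theta)$.

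With (6.9), this gives $|P(x_0)|\lesssim h_n^s+\eta^\theta$. ∎

## Appendix A. Some Facts on Gaussian Measures

General references are Bogachev (1998) and Boucheron *et al.* (2013).

**A.1. Polynomials.** Let $\nu$ be Gaussian, $P$ a continuous polynomial of degree at most $k$, and $2\le q\le p$. Then
$$
\|P\|_{L^p(\nu)}\le C_k(p/q)^{k/2}\|P\|_{L^q(\nu)}. \tag{A.1}
$$
To see this, let $T_u$ multiply the $j$-th Wiener chaos by $u^j$, and put $r=\sqrt{(q-1)/(p-1)}$. Nelson's hypercontractivity theorem gives $\|P\|_p\le\|T_{1/r}P\|_q$. The map $u\mapsto T_uP$ is a polynomial of degree at most $k$, and $\|T_uP\|_q\le\|P\|_q$ on $[0,1]$. Lagrange extrapolation then bounds $\|T_{1/r}P\|_q$ by a constant times $r^{-k}\|P\|_q$.

**A.2. Norms.** Let $Z$ be a Gaussian vector in $H$, not necessarily centred, whose covariance operator has norm at most $v$. For $t,p>0$,
$$
\mathbb P\big\{\|Z\|>(\mathbb E\|Z\|^2)^{1/2}+\sqrt{2vt}\big\}\le e^{-t},\qquad\mathbb E\|Z\|^p\le C_p(\mathbb E\|Z\|^2)^{p/2}. \tag{A.2}
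$$
Anderson's inequality states that $\gamma(B(y,h))\le\gamma(B(0,h))$ for all $y$ and $h$.

**A.3. Densities.** Let $\nu$ have independent coordinates $N(m_j\sqrt{\lambda_j},v_j\lambda_j)$. Suppose that $\sum m_j^2<\infty$, $0<v_j\le1$, and $v_j=1$ for all but finitely many $j$. Direct integration gives
$$
\|d\nu/d\gamma\|_{L^2(\gamma)}^2=\prod_j\big(v_j(2-v_j)\big)^{-1/2}\exp\Big(\frac{m_j^2}{2-v_j}\Big). \tag{A.3}
$$

**A.4. Sums of squares.** The Chernoff and Bernstein inequalities give, for $m\ge1$, $p\ge2$ and finite $I$,
$$
\mathbb P\Big\{\sum_{j\le m}\zeta_j^2\le e^{-3}m\Big\}\le e^{-m},\qquad\Big\|\sum_{j\in I}\lambda_j(\zeta_j^2-1)\Big\|_p\le C\big(\sqrt{p|I|}+p\big)\max_{j\in I}\lambda_j. \tag{A.4}
$$
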